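\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\POL}{\mathsf{POL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\starfree}{\mathsf{Star\mbox{-}Free}}
\newcommand{\existential}{\mathsf{Existential}}
\newcommand{\Entry}{\mathsf{Entry}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dia}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On model checking public observation logic:\\ a short proof of PSPACE-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

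\begin{abstract}
In public observation logic ($\POL$), each possible world carries a regular expression describing what is expected there, and the world is discarded once the observations depart from it. Chakraborty, Ghosh, Ghosh and Schwarzentruber proved that model checking $\POL$ on finite models is $\PSPACE$-complete. We give a shorter proof. For membership, we read a formula as a term in Boolean matrices and compute one entry of that term. For hardness, we translate a quantified Boolean formula symbol by symbol and evaluate it in a model with one world. The one-world construction makes both the star-free and the existential fragment hard, without knowledge operators or propositions, over any fixed alphabet of at least two letters.
\end{abstract}

\section{Introduction}

What an agent learns from an event depends on what she expected to happen. Here are two everyday situations in which expectations matter.
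\begin{itemize}
\item A passenger does not know whether she has boarded the express or the local train. She expects the local to halt at every station. As soon as the train runs through one, she knows that it is the express.
\item A customer has a description of the expected behaviours of a ticket machine. He would like to be sure that, whichever buttons he presses, a refund remains possible as the next event.
\end{itemize}
\emph{Public observation logic} ($\POL$) \cite{hidden} formalizes such reasoning, and verifying such a property is an instance of its model checking problem. The main theorem of Chakraborty, Ghosh, Ghosh and Schwarzentruber \cite{CGGS} states that this problem is $\PSPACE$-complete. Here models are finite, and the alphabet of actions is part of the input or is fixed with at least two letters. We simplify both halves of the proof.
\begin{itemize}
\item \emph{Membership.} The proof in \cite{CGGS} counts updated models through minimal deterministic automata, bounds the length of a witnessing observation, designs a non-deterministic subroutine that guesses it, and turns this into an oracle for a recursive model checker by Savitch's theorem. We keep their encoding of an updated model by a set of automaton states, and replace the rest by one observation: each connective of a formula or a regular expression is an operation on Boolean matrices. The algorithm is then just the definition of complement, sum and product. Savitch's halving idea enters as a single identity, the one for the Kleene star.
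\item \emph{Hardness.} The reduction from quantified Boolean formulas in \cite{CGGS} creates a world for each clause and follows the survival of these worlds through the updates. We use one world, which survives every assignment and whose expectation lets a formula read back the bits observed so far. No clauses or knowledge operators are needed.
\end{itemize}
Our proof of the main theorem uses two outside facts: regular expressions can be converted to non-deterministic automata in polynomial time, and truth of quantified Boolean formulas is $\PSPACE$-hard.

\paragraph{Outline.} Section~\ref{sec:back} defines the logic. Section~\ref{sec:results} gives the results and constructions, which are verified in the appendix. Section~\ref{sec:app} draws two consequences, Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Background and Preliminaries}\label{sec:back}

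We use the definitions of \cite{hidden,CGGS}, with a finite set $\mathbf I$ of agents, a countable set $\mathbf P$ of propositions and a finite alphabet $\Sigma$ of actions.

\subsection{Observations}

An \emph{observation} is a word over $\Sigma$. An \emph{observation expression} is a regular expression
\[
\pi ::= \emptyset \mid \ep \mid a \mid \pi\cdot\pi \mid \pi+\pi \mid \pi^* \qquad (a\in\Sigma),
\]
and $\LL(\pi)$ is its language. The \emph{residue} of a language $L$ by a word $w$ is $L\backslash w=\{v\mid wv\in L\}$. From $\pi$ one can compute in polynomial time a non-deterministic finite automaton (NFA) without $\ep$-transitions that accepts $\LL(\pi)$ \cite{HU}.

\subsection{Models}

\begin{definition}[Epistemic expectation model]
A model $\M=\langle S,\sim,V,\Exp\rangle$ consists of a set $S$ of worlds, an equivalence relation $\sim_i$ on $S$ for each $i\in\mathbf I$, a valuation $V:S\to 2^{\mathbf P}$, and a non-empty regular language $\Exp(s)\subseteq\Sigma^*$ for each $s\in S$.
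\end{definition}

In an input, each $\Exp(s)$ is written as an observation expression. Truth depends only on its language, so we do not distinguish the two.

\begin{definition}[Update by observation]
For $w\in\Sigma^*$, the model $\M|_w$ is the restriction of $\M$ to the (possibly empty) set of worlds $s$ with $\Exp(s)\backslash w\neq\emptyset$, where $s$ now has expectation $\Exp(s)\backslash w$. These worlds are said to \emph{survive} $w$.
\end{definition}

Updates never add worlds, and $(\M|_u)|_v=\M|_{uv}$.

\subsection{Public observation logic ($\POL$)}

\begin{definition}[Syntax and truth]
Formulas are given by
$\phi ::= \top\mid p\mid\neg\phi\mid\phi\vee\phi\mid\hat K_i\phi\mid\dia{\pi}\phi$,
where $p\in\mathbf P$ and $i\in\mathbf I$. The constant $\top$ and the Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
\M,s\models p &\text{iff}& p\in V(s),\\
\M,s\models \hat K_i\phi &\text{iff}& \M,t\models\phi \text{ for some world $t$ of $\M$ with } s\sim_i t,\\
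\M,s\models \dia{\pi}\phi &\text{iff}& \text{for some $w\in\LL(\pi)$, $s$ survives $w$ and } \M|_w,s\models\phi.
\end{array}
\]
\end{definition}

The operators $\wedge$, $K_i$ and $[\pi]$ are the duals of $\vee$, $\hat K_i$ and $\dia{\pi}$; eliminating them increases the length $|\phi|$ by a constant factor. A formula is $\starfree$ if its modalities contain no star. It is $\existential$ if it is built from $\top$, $p$ and $\neg p$ by $\wedge$, $\hat K_i$ and $\dia{\pi}$. Neither fragment restricts the model.

\begin{example}
Let $h$ stand for halting at a station and $r$ for running through it. The passenger $i$ cannot tell apart a world $s$, where $\mathit{express}$ is true and $\Exp(s)=(rrh)^*$, and a world $t$, where it is false and $\Exp(t)=h^*$. Only $s$ survives $r$, so $\dia{r}K_i\,\mathit{express}$ holds at $s$.
\end{example}

\noindent\textbf{Model checking for $\POL$:} The input is a finite model $\M$, a world $s_0$ of $\M$ and a formula $\phi$. The question is whether $\M,s_0\models\phi$. Throughout, $\Sigma$ is either part of the input or a fixed alphabet with at least two letters.

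\section{Complexity results}\label{sec:results}

\begin{theorem}[\cite{CGGS}]\label{thm:main}
The model checking problem for $\POL$ is $\PSPACE$-complete, whether $\Sigma$ is part of the input or fixed with $|\Sigma|\geq 2$.
\end{theorem}

\noindent\textbf{$\POL$ model checking is in $\PSPACE$:}
We first give short names to the updated models. For each world $s$, take an NFA for $\Exp(s)$ and delete the states from which no final state is reachable. Let $Q_s$ be the remaining states, $Q$ the disjoint union of the sets $Q_s$, and $X_0\subseteq Q$ the set of all initial states. For $X\subseteq Q$, let $Xw$ be the set of states reached from $X$ by reading $w$, and let $L_s(X)$ be the language accepted from $X\cap Q_s$. Because of the deletion, $L_s(X)\neq\emptyset$ iff $X\cap Q_s\neq\emptyset$.

Let $\M_X$ be the restriction of $\M$ to the worlds $s$ with $X\cap Q_s\neq\emptyset$, where $s$ now has expectation $L_s(X)$. Since $L_s(X)\backslash w=L_s(Xw)$, we have
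\begin{equation}\label{eq:update}
\M_{X_0}=\M \qquad\text{and}\qquad \M_X|_w=\M_{Xw}.
\end{equation}
A \emph{configuration} is a pair $(X,s)$ such that $s$ is a world of $\M_X$. It can be written with $m=|Q|+|S|$ bits.

Consider square Boolean matrices indexed by configurations. The complement $\overline A$ and the sum $A+B$ are entrywise negation and disjunction, and the product is $(AB)(c,d)=\bigvee_e \big(A(c,e)\wedge B(e,d)\big)$. Formulas, agents and expressions each define such a matrix: for $c=(X,s)$ and $d=(Y,t)$,
\[
\begin{array}{lcl}
T_\phi(c,d)=1 &\text{iff}& \M_X,s\models\phi,\\
E_i(c,d)=1 &\text{iff}& Y=X \text{ and } s\sim_i t,\\
R_\pi(c,d)=1 &\text{iff}& t=s \text{ and } Y=Xw \text{ for some } w\in\LL(\pi).
\end{array}
\]
All columns of $T_\phi$ are equal. Model checking asks for the entry $T_\phi(c_0,c_0)$, where $c_0=(X_0,s_0)$.

\begin{lemma}\label{lem:id}
For all formulas $\phi,\psi$, agents $i$ and observation expressions $\pi,\rho$,
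\begin{gather*}
T_{\neg\phi}=\overline{T_\phi},\qquad
T_{\phi\vee\psi}=T_\phi+T_\psi,\qquad
T_{\hat K_i\phi}=E_i\,T_\phi,\qquad
T_{\dia{\pi}\phi}=R_\pi T_\phi,\\
R_{\pi+\rho}=R_\pi+R_\rho,\qquad
R_{\pi\cdot\rho}=R_\pi R_\rho,\qquad
R_{\pi^*}=(R_\ep+R_\pi)^{2^m}.
\end{gather*}
\end{lemma}

Apply these identities from left to right, writing each $2^m$-th power as $m$ nested applications of the unary operation $B\mapsto B^2$. This turns $T_\phi$ into a \emph{term} built by complement, sum, product and squaring from the \emph{atoms} $T_\top$, $T_p$, $E_i$, $R_\emptyset$, $R_\ep$ and $R_a$. Algorithm~\ref{alg} computes an entry of a term without storing any matrix. It needs only polynomial space (Appendix~\ref{app:upper}).

\begin{algorithm}[ht]
\caption{$\Entry(A,c,d)$}\label{alg}
\textbf{Input}: a term $A$ and configurations $c,d$\\
\textbf{Output}: the $(c,d)$ entry of the matrix denoted by $A$
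\begin{algorithmic}[1]
\STATE \textbf{if} $A$ is an atom \textbf{then} return $A(c,d)$, computed from its definition
\STATE \textbf{if} $A=\overline B$ \textbf{then} return not $\Entry(B,c,d)$
\STATE \textbf{if} $A=B+B'$ \textbf{then} return $\Entry(B,c,d)$ or $\Entry(B',c,d)$
\IF{$A=BB'$, or $A=B^2$ (in which case put $B'=B$)}
\FOR{each configuration $e$}
\STATE \textbf{if} $\Entry(B,c,e)$ and $\Entry(B',e,d)$ \textbf{then} return $1$
\ENDFOR
\STATE return $0$
\ENDIF
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Model checking for $\POL$ is $\PSPACE$-hard:}
Let $\rho_1,\dots,\rho_n$ be expressions over an alphabet $\Delta$, and let $\#_1,\dots,\#_n$ be new letters. Let $\N=\N(\rho_1,\dots,\rho_n)$ be the model with a single world $s$, an empty valuation and
\[
\Exp(s)=\Delta^*+\rho_1\#_1+\dots+\rho_n\#_n ,
\]
where $\Delta$ also stands for the sum of its letters. In this model a formula can inspect what has been observed.

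\begin{lemma}\label{lem:read}
The world $s$ survives every $w\in\Delta^*$, and $\N|_w,s\models\dia{\#_j}\top$ iff $w\in\LL(\rho_j)$.
\end{lemma}

This gives both hardness results of \cite{CGGS}, in a stronger form. Either one suffices for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sf}
Model checking $\starfree$ formulas is $\PSPACE$-hard, even with one world, two letters, and no propositions or knowledge operators.
\end{theorem}

\begin{theorem}\label{thm:ex}
Model checking $\existential$ formulas is $\PSPACE$-hard under the same restrictions.
\end{theorem}

\section{Application}\label{sec:app}

Each construction has a consequence for verification beyond Theorem~\ref{thm:main}.

\begin{example}[one fixed property]
Let the ticket machine have buttons $0$ and $1$, and let $\#_1$ be the refund. The customer's requirement is $[(0+1)^*]\dia{\#_1}\top$. By Lemma~\ref{lem:read}, it holds in $\N(\rho)$ iff $\LL(\rho)=\{0,1\}^*$. Deciding this equality for a regular expression $\rho$ over $\{0,1\}$ is $\PSPACE$-complete \cite{SM}. So model checking is already $\PSPACE$-complete for this one formula.
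\end{example}

\begin{example}[common knowledge]
Add an operator $\hat C_G$ for each group $G$ of agents, where $\hat C_G\phi$ says that $\phi$ holds at some world of the current model reachable by steps $\sim_i$ with $i\in G$. The argument for the star gives $T_{\hat C_G\phi}=(R_\ep+\sum_{i\in G}E_i)^{2^m}T_\phi$. Hence Algorithm~\ref{alg} also checks $\POL$ with common knowledge in polynomial space.
\end{example}

\section{Related work}\label{sec:rel}

\noindent\textbf{Public observation logic.}
The logic is due to van Ditmarsch, Ghosh, Verbrugge and Wang \cite{hidden}. The closest work to ours is \cite{CGGS}, which has the only earlier proof of Theorem~\ref{thm:main} that we know; see also Ghosh's thesis \cite{thesis} on the complexity of $\POL$. We take three ideas from \cite{CGGS}: an update changes only the current states of the automata, quantifiers can be simulated by observation modalities, and the $\existential$ fragment can express intersection non-emptiness (there for automata, following Kozen \cite{Kozen}). That paper also classifies two smaller fragments, which we do not revisit. Satisfiability is studied in \cite{KR23,KR25}; the latter uses a translation into deterministic propositional dynamic logic.

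\medskip
\noindent\textbf{Dynamic logic and space-bounded computation.}
Lemma~\ref{lem:id} says that, on configurations, $\POL$ has the relational semantics of propositional dynamic logic \cite{FL}. Model checking that logic with Boolean matrices is a known technique; see Lange \cite{Lange}. Repeated squaring is the idea behind Savitch's theorem \cite{Savitch}, and depth-first evaluation in small space is classical \cite{Borodin}. Balbiani, Herzig, Schwarzentruber and Troquard \cite{DLPA} use the same divide-and-conquer method, in three mutually recursive procedures, for the dynamic logic of propositional assignments. We borrow these ideas, but invoke none of these results.

\medskip
\noindent\textbf{Prefixes of regular languages.}
Survival tests whether a word is a prefix of an expected word. A fresh marker turns this into a membership test. Kao, Rampersad and Shallit \cite{KRS} use this device, followed by a binary recoding, to show that universality is hard for NFAs in which all states are final. Lemma~\ref{lem:read} is a variant with several markers.

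\section{Conclusion}\label{sec:concl}

The $\PSPACE$-completeness of $\POL$ model checking follows from one matrix identity per connective and a model with one world. The proof also shows that expectations alone account for the hardness, with no uncertainty between worlds. It would be interesting to see how far the matrix reading extends to operators that install new expectations, such as the protocol updates of \cite{hidden}.

\appendix

\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{$\POL$ model checking is in $\PSPACE$}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
The identities for $\neg$, $\vee$ and $+$ are immediate. Let $c=(X,s)$.

We have $(E_iT_\phi)(c,d)=1$ iff there is a configuration $(X,t)$ with $s\sim_i t$ and $\M_X,t\models\phi$. This is the truth condition of $\hat K_i\phi$. Likewise, $(R_\pi T_\phi)(c,d)=1$ iff, for some $w\in\LL(\pi)$, the pair $(Xw,s)$ is a configuration and $\M_{Xw},s\models\phi$. By \eqref{eq:update}, this is the truth condition of $\dia{\pi}\phi$.

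The identity for concatenation holds because $X(uv)=(Xu)v$, and because $(Xu,s)$ is a configuration whenever $(Xuv,s)$ is one: updates never add worlds.

Since $R_\ep$ is the identity matrix, it follows that $R_{\pi^*}=\sum_{k\geq0}R_\pi^k$. This is reachability in the graph with adjacency matrix $R_\pi$, while $(R_\ep+R_\pi)^{2^m}$ is reachability in at most $2^m$ steps. The two agree because the graph has at most $2^m$ vertices.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The automata are computed in polynomial time, so $m$ is polynomial in the input length. No identity of Lemma~\ref{lem:id} duplicates a subformula or subexpression, and each introduces at most $m+2$ nodes. So the term $A$ for $T_\phi$ has $O(m|\phi|)$ nodes and is computed in polynomial time.

We run $\Entry(A,c_0,c_0)$. It returns $T_\phi(c_0,c_0)$, since its cases are the definitions of the matrix operations. Each recursive call is on a proper subterm, so the recursion has depth $O(m|\phi|)$. A call stores a pointer into $A$, the three $m$-bit strings $c,d,e$, and a constant number of further bits; successive calls reuse the same space. The loop runs through all $m$-bit strings and skips those that are not configurations. This test takes polynomial time, as does computing an entry of an atom. The total space is therefore polynomial.
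\end{proof}

\section{Model checking for $\POL$ is $\PSPACE$-hard}\label{app:lower}

We first let the alphabet depend on the instance, and reduce it to two letters at the end.

\begin{proof}[Proof of Lemma~\ref{lem:read}]
The world survives because $w\in\Delta^*\subseteq\Exp(s)$. The formula $\dia{\#_j}\top$ holds after $w$ iff $w\#_j$ is a prefix of an expected word. The expected words containing $\#_j$ are exactly the words $u\#_j$ with $u\in\LL(\rho_j)\subseteq\Delta^*$, and $w\#_j$ is a prefix of such a word iff $w=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sf}]
It is $\PSPACE$-hard to decide the truth of $\Phi=\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\gamma$, where $\mathsf Q_j\in\{\exists,\forall\}$ and $\gamma$ is a Boolean formula in $x_1,\dots,x_n$ \cite{SM}. Take $\N$ with $\Delta=\{0,1\}$ and $\rho_j=\Delta^{j-1}\,1\,\Delta^{n-j}$, the powers being written out. Obtain a $\starfree$ formula $\phi$ from $\Phi$ by the replacements
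\[
\exists x_j\ \mapsto\ \dia{0+1},\qquad
\forall x_j\ \mapsto\ [0+1],\qquad
x_j\ \mapsto\ \dia{\#_j}\top\quad\text{(inside $\gamma$)}.
\]
This takes polynomial time. By Lemma~\ref{lem:read}, $s$ survives every bit string, so the $j$-th modality quantifies over both values of a bit $b_j$, just as $\mathsf Q_j$ does. By the same lemma, $\dia{\#_j}\top$ holds after $b_1\cdots b_n$ iff $b_j=1$. Hence $\N,s\models\phi$ iff $\Phi$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Given a list of regular expressions $\rho_1,\dots,\rho_n$ over an alphabet $\Delta$, it is $\PSPACE$-hard to decide whether their languages have a word in common \cite{Bala}. By Lemma~\ref{lem:read}, they do iff $\N,s\models\dia{\Delta^*}\bigwedge_{j=1}^n\dia{\#_j}\top$.
\end{proof}

\noindent\textbf{Two letters suffice:}
Let $h$ replace the $j$-th letter of the alphabet by $b^ja$, in both the model and the formula. This takes polynomial time and preserves both fragments and the other restrictions. The word $h(u)$ is a prefix of $h(v)$ iff $u$ is a prefix of $v$. Hence $h(L)\backslash h(w)=h(L\backslash w)$, and so $h(\M)|_{h(w)}=h(\M|_w)$. As $\LL(h(\pi))=h(\LL(\pi))$, induction on $\phi$ gives $\M,s\models\phi$ iff $h(\M),s\models h(\phi)$. This completes the proofs of Theorems~\ref{thm:sf} and~\ref{thm:ex}, and thus of Theorem~\ref{thm:main}.\qed

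\end{document}
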